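# Innovation Forms of LPV Systems with General Noise: An Error Floor and a Sharp Order Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace identification of linear parameter-varying (LPV) systems relies on innovation models whose matrices depend on the current scheduling value only. It has been suggested that such models approximate systems with separate process and measurement noise once enough states are added. We show that this fails generically, and we determine the cost of a remedy. The systems considered have $n$ states, continuous coefficients on a compact scheduling set, positive definite noise covariance and a bounded Riccati recursion. Under a generic nondegeneracy condition, static innovation models of all orders stay a fixed distance from the Kalman predictor. If the gain may also depend affinely on a linear filter driven by the scheduling signal, then $O(\log^{2n-1}(1/\varepsilon))$ states give accuracy $\varepsilon$ along every scheduling trajectory. For every nondegenerate system this order is optimal among all predictors whose update and output are affine in the state, even when the scheduling takes only two values. The bounds hold for the worst-case error and, under an excitation condition, for the root-mean-square error. The exponent is $2n-1$, although the Riccati recursion evolves in dimension $n(n+1)/2$.

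## 1 Introduction

*Subspace identification* (SID) of *linear parameter-varying* (LPV) systems estimates a predictor and factorizes its past-to-future map into a state-space model [1,2,3]. The unified framework of Cox and Tóth [1] assumes that the data come from an *innovation form* whose matrices, including the noise gain, are static functions of the scheduling variable. For time-invariant systems this assumption is harmless, because the steady-state Kalman filter provides such a form with the order of the plant.

For LPV systems with process and measurement noise, the Kalman gain depends on the whole scheduling history. The report [4] proves that the Riccati recursion has fading memory. It also gives an example in which one extra state removes a dependence of the gain on a future scheduling value. The static form is motivated in [1, Sec. 2.1] and [5, Sec. 2.4] by the statement that it approximates the general noise structure when the state dimension is increased. This raises two questions: is the statement true in general, and how many states does a given accuracy require?

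Earlier results do not answer these questions. The realization theory of [6,7] gives finite-dimensional innovation forms for special scheduling processes. Its innovations are defined by projection on products of past signals, and its predictor need not be the Kalman predictor. For Markov jump systems, the filters of [8] interpolate between mode-dependent gains and the Kalman filter, with a number of gains exponential in the horizon. State-affine systems have a Hankel realization theory [9,10] and approximate fading-memory filters [11], but these results do not determine the order needed for the Kalman predictor. Recent sequence models implement Kalman updates by keeping a nonlinear, fractional-linear recursion [12].

The aim of this paper is to answer both questions for $n$-state systems with positive definite noise covariance and a bounded Riccati recursion. The main contributions are:

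i) Under a generic nondegeneracy condition, static innovation models have a positive error floor, whatever their order and basis functions (Theorem 1).

ii) A gain that is affine in a linearly filtered scheduling signal removes the floor, with $O(\log^{2n-1}(1/\varepsilon))$ states in total (Theorem 2).

iii) For every nondegenerate system, every state-affine predictor needs $\Omega(\log^{2n-1}(1/\varepsilon))$ states (Theorem 3).

These statements concern the worst-case error. They extend to the root-mean-square error under an excitation condition that permits feedback. For comparison, the usual truncation to a past window of length proportional to $\log(1/\varepsilon)$ uses a number of regressors polynomial in $1/\varepsilon$, already for a finite scheduling set. The results describe what the model classes can represent. Estimation from finite data is not treated, and the constants depend on the system.

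The proofs use the classical scattering and symplectic descriptions of the Riccati recursion [13,14]. The truncation of operators on spaces of holomorphic functions follows an idea familiar from transfer operators, e.g., [15]. Bounding the order by a Hankel rank is standard [9]. The new steps are the dimension count that gives $2n-1$, and two inequalities that recover holomorphic functions from their values along Riccati trajectories. The latter rest on Siu's theorem [16].

We first introduce the system and its optimal predictor (Sec. 2), and then the approximation problem (Sec. 3). Static models are treated in Sec. 4, and the order law in Sec. 5. Sec. 6 gives an example. The longer proofs are in the Appendix.

## 2 The LPV predictor equations

This section defines the system (Sec. 2.1) and its Kalman predictor (Sec. 2.2), and collects the composition rules used later (Sec. 2.3). The letter $c$ denotes positive constants that may change from line to line. They do not depend on time, on $\varepsilon$, or on the approximating model.

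### 2.1 The data-generating system

Consider

$$
\begin{aligned}
x_{t+1}&=A(p_t)x_t+B(p_t)u_t+e^x_t,\qquad x_0=0,\\
y_t&=C(p_t)x_t+D(p_t)u_t+e^y_t,
\end{aligned}\tag{1}
$$

with state $x_t\in\mathbb R^n$ and measured scheduling signal $p_t\in\mathbb P$. The input may be absent. The noise $(e^x_t,e^y_t)$ equals $\Sigma(p_t)^{1/2}$ times a standard Gaussian white noise, where

$$
\Sigma=\begin{bmatrix}\Sigma_x&\Sigma_{xy}\\ \Sigma_{xy}^\top&\Sigma_y\end{bmatrix}.
$$

Write $z_t=[u_t^\top\ y_t^\top]^\top$. The pair $(p_t,u_t)$ may depend on the past data and on external randomness independent of this white noise.

**A.1** The set $\mathbb P\subset\mathbb R^{n_p}$ is compact, the functions $A,B,C,D,\Sigma$ are continuous, and $\Sigma(p)\succ0$ on $\mathbb P$.

Finite sets $\mathbb P$, that is, switched systems, are included.

### 2.2 The Kalman predictor

With all system matrices evaluated at $p$, define

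$$
\Phi_p=A-\Sigma_{xy}\Sigma_y^{-1}C,\qquad Q_p=\Sigma_x-\Sigma_{xy}\Sigma_y^{-1}\Sigma_{xy}^\top,\qquad J_p=C^\top\Sigma_y^{-1}C,
$$

and define $B'_p,B''_p$ by

$$
B'_pz=C^\top\Sigma_y^{-1}(y-Du),\qquad B''_pz=Bu+\Sigma_{xy}\Sigma_y^{-1}(y-Du).
$$

Let $\mathbb S$ be the space of complex symmetric $n\times n$ matrices. For $P,J\in\mathbb S$, put

$$
\begin{aligned}
\Gamma(P,J)&=(I+PJ)^{-1}P=P(I+JP)^{-1},\\
R_p(P)&=Q_p+\Phi_p\Gamma(P,J_p)\Phi_p^\top,\qquad F_p(P)=\Phi_p(I+PJ_p)^{-1}.
\end{aligned}
$$

The Kalman predictor starts from $P_0=0$, $\hat x_0=0$ and reads

$$
\begin{aligned}
P_{t+1}&=R_{p_t}(P_t),\\
\hat x_{t+1}&=F_{p_t}(P_t)\bigl(\hat x_t+P_tB'_{p_t}z_t\bigr)+B''_{p_t}z_t,\\
\hat y_t&=C(p_t)\hat x_t+D(p_t)u_t.
\end{aligned}\tag{2}
$$

Given the past data and $(p_t,u_t)$, the output $y_t$ is Gaussian with mean $\hat y_t$ and covariance $CP_tC^\top+\Sigma_y$. The Kalman gain is $K_t=K(p_t,P_t)$, where

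$$
K(p,P)=\bigl(\Phi_p\Gamma(P,J_p)C^\top+\Sigma_{xy}\bigr)\Sigma_y^{-1}.\tag{3}
$$

**A.2** The matrices $P_t$ are bounded, uniformly in $t$ and in the scheduling sequence.

This holds, for instance, if $A(p_t)$ is uniformly exponentially stable.

### 2.3 Composition of Riccati steps

A *word* $w=p_0\cdots p_{j-1}$ is a finite scheduling sequence, with length $|w|=j$. Let $R_w=R_{p_{j-1}}\circ\cdots\circ R_{p_0}$. Let $F_w(P)$ be the product of the matrices $F_{p_i}$ along the Riccati trajectory starting at $P$. There are matrices $\Phi_w$ and $Q_w,J_w\succeq0$ such that

$$
R_w(P)=Q_w+\Phi_w\Gamma(P,J_w)\Phi_w^\top,\qquad F_w(P)=\Phi_w(I+PJ_w)^{-1}.\tag{4}
$$

The empty word has $\Phi=I$ and $Q=J=0$. To verify (4), associate with any such triple the dual maps

$$
R^*_w(J)=J_w+\Phi_w^\top\Gamma(J,Q_w)\Phi_w,\qquad G_w(J)=(I+Q_wJ)^{-1}\Phi_w .
$$

Then

$$
\Gamma(P,J)-\Gamma(P',J)=(I+PJ)^{-1}(P-P')(I+JP')^{-1},\tag{5}
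$$

$$
(I+R_w(P)J)^{-1}F_w(P)=G_w(J)\bigl(I+PR^*_w(J)\bigr)^{-1},\tag{6}
$$

$$
\Gamma(R_w(P),J)=\Gamma(Q_w,J)+G_w(J)\,\Gamma\bigl(P,R^*_w(J)\bigr)\,G_w(J)^\top.\tag{7}
$$

Identities (5) and (6) follow by multiplying out, and (7) follows from them. Induction now gives (4), with

$$
Q_{vw}=R_w(Q_v),\qquad J_{vw}=R_v^*(J_w),\qquad \Phi_{vw}=\Phi_wG_v(J_w).
$$

This is the scattering composition rule [13].

**Lemma 1 (Uniform bounds).** *Under A.1–A.2, the matrices $Q_w,J_w$ are uniformly bounded, and $\|\Phi_w\|\le c\rho^{|w|}$ for some $\rho\in(0,1)$.*

**Proof.** Take $0<q<\bar q$ with $Q_p\succeq qI$ and $Q_w\preceq\bar qI$, and set $\rho^2=1-q/\bar q$. For real $P,J\succeq0$ we have $\Gamma(P,J)\succeq(I+PJ)^{-1}P(I+JP)^{-1}$. Therefore

$$
F_{p_t}(P_t)P_tF_{p_t}(P_t)^\top\preceq P_{t+1}-qI\preceq\rho^2P_{t+1}.
$$

Iterating from $P_1\succeq qI$ bounds $\Phi_w=F_w(0)$. Finally, $J_{wp}\preceq J_w+\Phi_w^\top J_p\Phi_w$, and these increments are summable. ∎

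Fix a real matrix interval $\mathbb B=\{0\preceq P\preceq c_0I\}$ containing all $Q_w$ and $J_w$. Put

$$
\Omega_r=\{P\in\mathbb S:\operatorname{dist}(P,\mathbb B)<r\delta\}.
$$

Since $\det(I+PJ)\ge1$ on $\mathbb B\times\mathbb B$, we can fix $\delta>0$ so that $(I+PJ)^{-1}$ is bounded on $\Omega_5\times\Omega_5$. On $\Omega_5$, (4) and (5) give

$$
R_w(P)-R_w(P')=F_w(P)(P-P')F_w(P')^\top,\qquad \|F_w(P)\|\le c\rho^{|w|}.\tag{8}
$$

The dual maps satisfy the analogous relations.

Let $\mathbb K$ be the closure of $\{Q_w\}$. By (8), the matrices $Q_w$ converge as $w$ runs through the suffixes of a left-infinite scheduling sequence. These limits form the set $\mathbb K_\infty\subset\mathbb K$ of *steady-state covariances*. Every $R_p$ maps each of these two sets into itself.

## 3 Parametric approximation setting

We compare three nested model classes. Their coefficient functions are arbitrary Borel functions, and their initial states are zero.

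A *static innovation model*, as in [1], has the predictor

$$
s_{t+1}=\hat F(p_t)s_t+\hat G(p_t)z_t,\qquad \tilde y_t=\hat C(p_t)s_t+\hat D(p_t)u_t.\tag{9}
$$

Here $\hat F=\hat A-\hat K\hat C$ and $\hat G=[\hat B-\hat K\hat D\ \ \hat K]$.

A *filtered-gain model* has the same output equation, with

$$
\begin{aligned}
\eta_{t+1}&=E(p_t)\eta_t+E_0(p_t),\\
s_{t+1}&=\hat F(p_t)s_t+\hat G(p_t)\left(\begin{bmatrix}1\\ \eta_t\end{bmatrix}\otimes z_t\right).
\end{aligned}\tag{10}
$$

It is an innovation model with extended scheduling $(p_t,\eta_t)$ and a gain affine in $\eta_t$. Its order is $\dim\eta+\dim s$.

A *state-affine predictor* [9] of order $\dim s$ is

$$
s_{t+1}=\hat F(p_t,z_t)s_t+\hat g(p_t,z_t),\qquad \tilde y_t=\hat C(p_t,u_t)s_t+\hat d(p_t,u_t).\tag{11}
$$

This is the class associated with realization by a Hankel factorization.

Accuracy is measured by

$$
\mathcal E_\infty=\limsup_{t\to\infty}\ \sup_{p,\ \|z\|_\infty\le1}\|\tilde y_t-\hat y_t\|,\qquad
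\mathcal E_2=\limsup_{t\to\infty}\bigl(\mathbb E\|\tilde y_t-\hat y_t\|^2\bigr)^{1/2}.
$$

The supremum runs over all scheduling sequences and all signals $z$ with entries in $[-1,1]$. As $\hat y_t$ is a conditional mean, $\mathcal E_2^2$ is the asymptotic excess mean-square prediction error.

The lower bounds must exclude special systems, such as time-invariant ones. When $\Phi_w$ is invertible, define the symplectic matrix [14]

$$
M_w=\begin{bmatrix}I&Q_w\\0&I\end{bmatrix}\begin{bmatrix}\Phi_w&0\\0&\Phi_w^{-\top}\end{bmatrix}\begin{bmatrix}I&0\\J_w&I\end{bmatrix}=:\mathsf U(Q_w)\,\mathsf D(\Phi_w)\,\mathsf L(J_w).
$$

Its fractional-linear action is $R_w$, with denominator $F_w^{-\top}$. Hence $M_{vw}=M_wM_v$. The transpose $M_w^\top$ acts as $R_w^*$.

**A.3** (Nondegeneracy.) No nonzero proper subspace of the complex symmetric $2n\times2n$ matrices is invariant under all maps $X\mapsto M_pXM_p^\top$, where $p$ ranges over the values with $\det\Phi_p\ne0$.

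**A.4** (Excitation.) We have $\sup_t\mathbb E\|z_t\|^2<\infty$, and the conditional law of $(p_t,u_t)$ given the past data dominates $\kappa\,\mu\otimes\lambda$. Here $\kappa>0$ is a constant, $\mu$ is a probability measure with support $\mathbb P$, and $\lambda$ is a compactly supported probability measure.

Assumption A.4 is used only for $\mathcal E_2$. With an independent i.i.d. input, its domination condition covers i.i.d. scheduling with support $\mathbb P$ and finite Markov chains with positive transition probabilities. It excludes periodic scheduling.

By Burnside's theorem, A.3 is a rank condition: the products of the indicated maps must span all linear maps on that space. Two scheduling values generically suffice.

**Proposition 1 (Genericity).** *Let $a\ne b$ be points of $\mathbb P$, and fix $C(a)=C(b)\ne0$ and $\Sigma(a)=\Sigma(b)\succ0$. Then A.3 holds for all pairs $(A(a),A(b))$ outside a proper algebraic subset. Moreover, fix a constant $\Sigma\succ0$ and basis functions $\psi_0=1,\psi_1,\dots,\psi_r$, not all constant. Then A.3 holds for Lebesgue-almost all coefficients of $A=\sum_i A_i\psi_i$ and $C=\sum_iC_i\psi_i$.*

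**Proof.** See Appendix D. ∎

## 4 Innovation models with static dependency

### 4.1 Main concept

The state of (9) is linear in $z$. Its response to $y_s$ therefore cannot depend on scheduling values before time $s$. In particular, the coefficient of $y_{t-1}$ in $\tilde y_t$ is a function of $(p_{t-1},p_t)$ alone. In the Kalman predictor, this coefficient is $C(p_t)K(p_{t-1},P_{t-1})$, which involves the earlier history. Extra states cannot remove this mismatch.

### 4.2 The error floor

Call (1) *structurally observable* if the rows of all products $C(p_j)A(p_{j-1})\cdots A(p_0)$, $j\ge0$, span $\mathbb R^n$.

**Theorem 1 (Static models).** *Assume A.1–A.2. Infima are taken over the static models (9) of all orders.*

*(i) Let (1) be structurally observable. Then $\inf\mathcal E_\infty=0$ if and only if, for every $p$, the gain $K(p,\zeta)$ does not depend on $\zeta\in\mathbb K_\infty$. In that case a static model of order $n$ has $\mathcal E_\infty=0$.*

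*(ii) Under A.3, $\inf\mathcal E_\infty>0$. Under A.3–A.4, also $\inf\mathcal E_2>0$.*

**Proof.** (i) Suppose that the infimum is zero, and run the steady-state predictor along a two-sided scheduling sequence. Its coefficient of $y_s$ in $\hat y_t$ is a limit of functions of $p_s,\dots,p_t$, so it depends on these values only.

On a finite time interval, the map $y\mapsto y-\hat y$ is block unit lower triangular. Its inverse has the same dependence property. The $(t,s)$ block of the inverse is $C(p_t)A(p_{t-1})\cdots A(p_{s+1})K_s$. Structural observability now shows that $K_s$ depends on $p_s$ only.

Conversely, suppose that the steady-state gain is a function $K(p)$, and use the model $(A,B,C,D,K)$. By (8), $\|K_t-K(p_t)\|\le c\rho^{2t}$, and both predictors are uniformly exponentially stable. Hence $\mathcal E_\infty=0$.

(ii) See Appendix C. ∎

Under A.1–A.4, no identification method that returns a static innovation model can therefore approach the optimal prediction error, however much data it receives.

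## 5 Innovation models with a filtered gain

### 5.1 Main concept

Cut the time axis at some instant. By (6) and (7), the past and future scheduling interact through the kernel $\Gamma(P,J)$, where $P$ is determined by the past and $J$ by the future. The required order is governed by the approximate rank of this kernel.

A Taylor expansion in $P$ to degree $k$ has about $k^{n(n+1)/2}$ terms. For $n\ge3$, far fewer independent combinations of them occur. Indeed, the denominator of $\Gamma$ satisfies MacMahon's identity

$$
\frac1{\det(I+PJ)}=\sum_{j\ge0}(-1)^j\operatorname{tr}\bigl(\operatorname{Sym}^j(P)\operatorname{Sym}^j(J)\bigr),\tag{12}
$$

where $\operatorname{Sym}^j$ is the $j$-th symmetric power. The matrix $\operatorname{Sym}^j(P)$ has $\binom{n+j-1}{j}^2=O(j^{2n-2})$ entries. Thus $O(k^{2n-1})$ functions of $P$ suffice up to degree $k$.

For the converse, one must show that a fixed fraction of this many functions is really needed. The difficulty is that the reachable covariances may form a Cantor set of measure zero.

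### 5.2 A sufficient order

**Theorem 2 (Upper bound).** *Assume A.1–A.2. There are $c>0$ and $\rho_1\in(0,1)$ such that, for every $\varepsilon\in(0,1/2)$, some filtered-gain model (10) of order at most $c\log^{2n-1}(1/\varepsilon)$ satisfies*

$$
\|\tilde y_t-\hat y_t\|\le\varepsilon\sum_{s<t}\rho_1^{\,t-s}\|z_s\|\tag{13}
$$

*for all $t$ and all sequences $p$ and $z$. Its coefficient functions are continuous, and $E(p_t)$ and $\hat F(p_t)$ are uniformly exponentially stable.*

**Proof.** See Appendix A. ∎

The coefficient functions need not lie in the span of the basis functions of the plant. For finite $\mathbb P$, they are simply one matrix per mode.

### 5.3 The necessary order

**Theorem 3 (Lower bound).** *Assume A.1–A.3. There are $c,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, every state-affine predictor (11) with $\mathcal E_\infty\le\varepsilon$ has order at least $c^{-1}\log^{2n-1}(1/\varepsilon)$. If A.4 holds as well, the same is true with $\mathcal E_2$ in place of $\mathcal E_\infty$.*

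**Proof.** See Appendix B. ∎

Together, the two theorems show that under A.1–A.3 the least order achieving $\mathcal E_\infty\le\varepsilon$ is

$$
m(\varepsilon)=\Theta\bigl(\log^{2n-1}(1/\varepsilon)\bigr),\qquad \varepsilon\to0,\tag{14}
$$

both in the class (10) and in the class (11). Under A.4 the same law holds for $\mathcal E_2$.

**Remark 1.** One may instead keep the $n$ states and the matrices $A,B,C,D$, and use a gain $\hat K(p_t,\eta_t)$ affine in $\eta_t$. The least dimension of $\eta$ then obeys (14) under the same assumptions. For the upper bound, the filter of Appendix A approximates $\Gamma(P_t,J_{p_t})$, and hence (3), uniformly. The perturbation argument there then applies. For the lower bound, the coefficient of $y_{t-1}$ is affine in the value of $\eta$ at the cut, so Lemma 3 holds with $m=\dim\eta$.

**Remark 2.** Affinity in the state is essential in Theorem 3. The nonlinear recursion (2) is exact with $n+n(n+1)/2$ states. The law (14) is the cost of a model that a Hankel factorization can realize.

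## 6 Example

Take $\mathbb P=[-1,1]$, $\Sigma=I$ and

$$
x_{t+1}=p_tx_t+e_t^x,\qquad y_t=x_t+e^y_t .
$$

Then $P_{t+1}=1+p_t^2P_t/(1+P_t)<2$, so A.1–A.2 hold. Proposition 1 gives A.3.

For $p_{t-1}=p_t=1$, the coefficient of $y_{t-1}$ in $\hat y_t$ is $P_{t-1}/(1+P_{t-1})$. It equals $1/2$ if $p_{t-2}=0$, and it tends to $(\sqrt5-1)/2$ if $p\equiv1$. A static model uses one coefficient in both cases. Consequently

$$
\mathcal E_\infty\ge(\sqrt5-2)/4>0.059
$$

for static models of every order. By (14), filtered-gain models reach accuracy $\varepsilon$ with $\Theta(\log(1/\varepsilon))$ states.

In higher dimension, (14) is much smaller than the size of a full polynomial lifting of the Riccati recursion. For $n=3,5,10$ the exponents are $5,9,19$, compared with $6,15,55$.

## 7 Conclusion

For nondegenerate LPV systems with positive definite noise covariance and a bounded Riccati recursion, adding states to a static innovation model does not recover the Kalman predictor. A linear filter of the scheduling signal, entering through the gain, does recover it. The order needed for accuracy $\varepsilon$ is $\Theta(\log^{2n-1}(1/\varepsilon))$, and no state-affine predictor improves this rate. Estimating the models (10) from finite data, and determining the order under rate-limited scheduling, remain open.

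## Appendix A. Proof of Theorem 2

We write (2) as an exact recursion of the form (10) on two function spaces, and then truncate it.

*Step 1: an invariant domain.* On $\Omega_5$ define

$$
V(P)=\sup_w\rho^{-|w|}\operatorname{dist}(R_w(P),\mathbb K).
$$

By (8), $V$ is Lipschitz and vanishes on $\mathbb K$. The empty word gives $V\ge\operatorname{dist}(\cdot,\mathbb K)$. Hence $\mathcal O=\{V<\delta\}$ is an open subset of $\Omega_1$, and $\mathcal O'=\{V\le\rho\delta\}$ is a compact subset of $\mathcal O$ that contains $\mathbb K$. On $\mathcal O$ we have $V\circ R_p\le\rho V$. Thus $R_p(\mathcal O)\subset\mathcal O'$ for every $p$.

*Step 2: an exact lifting.* We work in the Hilbert space of square-integrable holomorphic functions on $\mathcal O$. Its norm bounds the values and Lipschitz constants of a function on any compact subset. With $w$ ranging over all words, define:

- $\mathcal H_1$, the closed span of the entries of $\Gamma(P,J_w)$;
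- $\mathcal H_2$, the closed span of the rows of $(I+PJ_w)^{-1}=I-\Gamma(P,J_w)J_w$.

Functions in $\mathcal H_1$ vanish at $0$, and $\mathcal H_2$ contains the constant rows. For $h\in\mathcal H_1$ and $\varphi\in\mathcal H_2$, put

$$
\begin{aligned}
(U_ph)(P)&=h(R_p(P))-h(Q_p),\\
(T_p\varphi)(P)&=\varphi(R_p(P))F_p(P),\\
(W_p\varphi)(P)&=(T_p\varphi)(P)\,PB'_p+\bigl(\varphi(R_p(P))-\varphi(Q_p)\bigr)B''_p .
\end{aligned}
$$

The norm of each result is at most $c$ times the supremum of the argument on $\mathcal O'$. Applying (6), (7) and $R_p^*(J_w)=J_{pw}$ to the generators shows that $U_p$ preserves $\mathcal H_1$, that $T_p$ preserves $\mathcal H_2$, and that the entries of $W_p\varphi$ lie in $\mathcal H_1$.

Define linear functionals by $\eta_t(h)=h(P_t)$ and $s_t(\varphi)=\varphi(P_t)\hat x_t$. Both vanish at $t=0$, and (2) becomes

$$
\begin{aligned}
\eta_{t+1}(h)&=\eta_t(U_{p_t}h)+h(Q_{p_t}),\\
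s_{t+1}(\varphi)&=s_t(T_{p_t}\varphi)+\bigl[\varphi(Q_{p_t})B''_{p_t}+\eta_t(W_{p_t}\varphi)\bigr]z_t .
\end{aligned}\tag{15}
$$

The output is obtained by applying $s_t$ to the rows of $C(p_t)$ and adding $D(p_t)u_t$.

Along a word $w$, the product of the operators $U_p$ maps $h$ to $h\circ R_w-h(Q_w)$. The product of the operators $T_p$ maps $\varphi$ to $(\varphi\circ R_w)F_w$. By (8), both products have norm at most $c\rho^{|w|}$.

*Step 3: the dimension count.* Cover $\mathcal O'$ by finitely many balls $B(P^i,r)$ such that the closures of the balls $B(P^i,2r)$ lie in $\mathcal O$. At $P=P^i+\Delta$, each entry of a generator is a polynomial in $\Delta$ of degree at most $n$, divided by $\det(I+\Delta J')$. Here $J'=J_w(I+P^iJ_w)^{-1}$.

By (12), its Taylor polynomial of degree $k$ lies in the span of the products, of total degree at most $k$, of a monomial of degree at most $n$ and an entry of some $\operatorname{Sym}^j(\Delta)$. This span does not depend on $w$. Its dimension is at most

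$$
c\sum_{j\le k}\binom{n+j-1}{j}^2\le ck^{2n-1}.
$$

Taylor coefficients are continuous functionals, so the same conclusion holds for all elements of $\mathcal H_1$ and $\mathcal H_2$.

In either space, the elements whose Taylor polynomials of degree $k$ vanish at every $P^i$ therefore form a closed subspace of codimension at most $ck^{2n-1}$. Let $\Pi$ be the orthogonal projection onto its orthogonal complement. The Schwarz lemma on each ball gives

$$
\sup_{\mathcal O'}|h-\Pi h|\le c2^{-k}\|h\|.\tag{16}
$$

*Step 4: truncation.* Replace $h$ and $\varphi$ by $\Pi h$ and $\Pi\varphi$ on the right of (15). Call the resulting functionals $\tilde\eta_t$ and $\tilde s_t$. They vanish on $\ker\Pi$, so they have at most $ck^{2n-1}$ complex coordinates. Splitting real and imaginary parts, and taking the real part of the output, gives a model (10) with continuous coefficients.

By (16), each operator and each forcing coefficient in (15) has changed by at most $c2^{-k}$ in norm. Expanding a product of $j$ perturbed factors bounds it by $c(\rho+c2^{-k})^j$. For large $k$ this is at most $c\rho_1^j$, where $\rho_1=(1+\rho)/2$. This proves stability.

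We have $\|\eta_t\|\le c$ and $\|s_t\|\le c\sum_{i<t}\rho^{t-i}\|z_i\|$. Variation of constants gives first $\|\tilde\eta_t-\eta_t\|\le c2^{-k}$, and then

$$
\|\tilde s_t-s_t\|\le c2^{-k}\sum_{i<t}\rho_1^{\,t-i}\|z_i\| .
$$

Taking $k=\lceil c\log(1/\varepsilon)\rceil$ with $c$ large proves (13). ∎

## Appendix B. Proof of Theorem 3

An accurate predictor gives a low-rank approximation of a kernel indexed by past and future words (Lemma 3). Lemmas 4 and 5 transfer this approximation to the Taylor coefficients of $\Gamma$. Lemma 6 shows that those coefficients admit no accurate approximation of small rank. The facts from complex analysis that we use are collected in Lemma 7.

### B.1 Notation and algebraic density

Let $\mu$ be the measure in A.4. When only $\mathcal E_\infty$ is considered, take any probability measure with support $\mathbb P$. Finitely many scheduling values suffice in A.3. Restrict $\mu$ to a compact neighborhood of these values on which $\Phi_p$ is invertible, and normalize it. Denote its support by $\mathbb P_0$. The domination in A.4 remains valid with a smaller $\kappa$.

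In Appendices B and C, all words have letters in $\mathbb P_0$, and $\mathbb K_\infty$ is formed from such words. Integrals over words of length $j$ are taken with respect to $\mu^{\otimes j}$ and are summed over the indicated lengths. Every nonempty open set of words has positive measure. Write $\Omega=\Omega_3$ and $\Omega'=\Omega_2$, and let $\|\cdot\|_\Omega$ be the supremum norm on $\Omega$.

Now $\|\Phi_w^{-1}\|\le c^{|w|}$, so (8) also bounds the Lipschitz constant of $R_w^{-1}$. Thus $R_w$ is injective and open on $\Omega_5$, and there are $\sigma\in(0,1)$ and an integer $L\ge1$ such that, for $|w|\ge L$ and $P\in\mathbb B$,

$$
R_w(\Omega_4)\subset\Omega_1,\qquad R_w(\Omega_1)\supset B\bigl(R_w(P),\delta\sigma^{|w|}\bigr).\tag{17}
$$

The same holds for $R_w^*$.

The matrices $M_w$ are Zariski dense in $\mathrm{Sp}(2n,\mathbb C)$. To see this, recall that the Zariski closure of a semigroup of invertible matrices is a group [19]. This group is infinite, because the injective maps $R_w$ have arbitrarily small Lipschitz constants. Its Lie algebra is therefore nonzero and invariant under the adjoint action of every $M_p$. Under the usual identification of $\mathfrak{sp}(2n,\mathbb C)$ with symmetric matrices, this action is $X\mapsto M_pXM_p^\top$. By A.3, the Lie algebra is all of $\mathfrak{sp}(2n,\mathbb C)$. Since the symplectic group is connected, the claim follows.

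In particular, $C(a_0)\ne0$ for some $a_0\in\mathbb P_0$, since otherwise all $M_p$ would be block triangular. For output indices $i,i'$, let $N_{ab}$ be the symmetric part of

$$
C(a)^\top\Sigma_y(a)^{-1}\,\mathrm e_{i'}\mathrm e_i^\top\, C(b)\Phi_a ,
$$

where $\mathrm e_i$ are the unit vectors. Fix $i,i'$ so that $N_{a_0a_0}\ne0$.

For a word $w=vab$ with last letters $a,b$, let $f_w(P)$ be the $(i,i')$ entry of $C(b)K(a,R_v(P))$. This is the lag-one coefficient of the Kalman predictor at the end of $w$, when the covariance at the start of $w$ is $P$. For an $\mathbb S$-valued function $h$, put

$$
h^v(J)=G_v(J)\,h(R_v^*(J))\,G_v(J)^\top,\qquad \langle h,vab\rangle=\operatorname{tr}\bigl(N_{ab}\,h^v(J_a)\bigr).
$$

The composition rule for the dual maps gives $\langle h,vw\rangle=\langle h^v,w\rangle$. By (3) and (7),

$$
f_w(P)=f_w(0)+\langle\Gamma(P,\cdot),w\rangle,\qquad \|f_w\|_\Omega\le c.\tag{18}
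$$

**Lemma 2 (Uniqueness for rational functions).** *Let $h$ be a rational function on $\mathbb S$ whose denominator does not vanish on $\mathbb B$.*

*(a) If $P\in\mathbb K$ and $h(R_v(P))=0$ for all words $v$, then $h=0$. The dual statement holds for $R_v^*$ and points in the closure of $\{J_w\}$.*

*(b) If $h$ is $\mathbb S$-valued and $\langle h,w\rangle=0$ for all $w$, then $h=0$.*

**Proof.** In (b), use the words $w=va_0a_0$. After clearing denominators, each hypothesis is a polynomial equation in $M_v$. By density it holds on the whole symplectic group. For (a), take the translations $\mathsf U(Y)$. For (b), take $M^\top=\mathsf U(Y)\mathsf D(T)$. This gives $\operatorname{tr}(TN_{a_0a_0}T^\top h(J))=0$ for every invertible $T$ and generic $J$. The matrices $TN_{a_0a_0}T^\top$ span $\mathbb S$, so $h=0$. ∎

### B.2 From predictors to kernels of low rank

**Lemma 3.** *Let $\varepsilon>0$, and let a state-affine predictor of order $m$ satisfy $\mathcal E_\infty\le\varepsilon$, or $\mathcal E_2\le\varepsilon$ under A.4. For all $\ell'\ge1$ and $\ell''\ge2$, there are $P^\circ\in\mathbb B$ and a kernel $H(v,w)$, whose integral operator has rank at most $m+1$, such that*

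$$
\int_{2\le|w|\le\ell''}\int_{|v|=\ell'}\bigl|f_w(R_v(P^\circ))-H(v,w)\bigr|^2\,dv\,dw\le c^{\ell'+\ell''}\varepsilon^2 .\tag{19}
$$

*For a static model, $H(v,w)$ does not depend on $v$.*

**Proof.** Put $T=\ell'+\ell''$, and consider $\mathcal E_2$ first. Take $\tau$ so large that $\mathbb E\|\tilde y_t-\hat y_t\|^2\le4\varepsilon^2$ for $t\ge\tau$. By A.4 and (8), $\mathbb E\|\hat x_\tau\|^2\le c$. Markov's inequality gives a data record before time $\tau$ for which $\|\hat x_\tau\|\le c$ and the conditional expectation of

$$
\sum_{\tau\le t<\tau+T}\|\tilde y_t-\hat y_t\|^2
$$

is at most $16T\varepsilon^2$. Fix this record and put $P^\circ=P_\tau$.

Let the *reference law* make the next $T$ samples $(p_t,u_t,y_t)$ independent, each with law $\mu\otimes\lambda\otimes\mathrm{Unif}([-1,1]^{n_y})$. On its support, $\hat y_t$ stays bounded by a constant. Hence the Gaussian conditional density of $y_t$ is bounded below there. Together with A.4, this shows that the true conditional law dominates $c^{-T}$ times the reference law. The above sum thus has expectation at most $c^T\varepsilon^2$ under the reference law. For $\mathcal E_\infty$ the same bound is immediate: take $\lambda=\delta_0$ and a long initial record with $z=0$.

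Let $v$ be the first $\ell'$ scheduling values from time $\tau$ on, and let $w$ be the following ones up to time $t$. Multiply the $i$-th component of the error at time $t$ by $3y_{t-1}^{[i']}$, and integrate out all inputs and outputs under the reference law. The Kalman predictor contributes $f_w(R_v(P^\circ))$. Define $H(v,w)$ as the contribution of the model. The Cauchy–Schwarz inequality gives (19).

Before this integration, $\tilde y_t$ is affine in $s_{\tau+\ell'}$. That state depends only on the first $\ell'$ samples, and its coefficients depend only on the later samples. The model output is therefore a square-integrable kernel of rank at most $m+1$, jointly for all lengths of $w$. Since $|w|\ge2$, the multiplier belongs to the later samples. The integration thus acts separately on the two sides and cannot increase the rank. For a static model, $H(v,w)$ is an entry of $\hat C(p_t)\hat K(p_{t-1})$. ∎

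### B.3 Recovery from past words

**Lemma 4.** *For all sufficiently large $\ell$, every $P^\circ\in\mathbb B$ and every bounded holomorphic function $h$ on $\Omega$,*

$$
\|h\|_{\Omega'}\le c^\ell\Bigl(\int_{|v|=\ell}|h(R_v(P^\circ))|^2\,dv\Bigr)^{1/2}+e^{-\ell}\|h\|_\Omega .
$$

*The same holds with $R_v^*$ in place of $R_v$.*

**Proof.** We treat $R_v$. For $R^*_v$, exchange $Q$ and $J$, transpose $\Phi$, and read words backwards.

*Step 1.* Let $\chi\le0$ be plurisubharmonic on $\Omega$, with $\chi\not\equiv-\infty$. We claim that some word $w$ with $|w|\ge L$ satisfies

$$
\sup_{R_w(\Omega_1)}\chi>\sup_{R_w(\Omega_4)}\chi-\tfrac14 .\tag{20}
$$

Suppose not. Take $\zeta\in\mathbb K_\infty$, and let $w_j$ be the suffix of length $jL$ of a sequence defining it. By (17), $R_{w_{j+1}}(\Omega_4)\subset R_{w_j}(\Omega_1)$. Induction then gives $\sup_{R_{w_j}(\Omega_1)}\chi\le-j/4$. The set $R_{w_j}(\Omega_1)$ contains the ball $B(\zeta,\delta\sigma^{jL})$. So the Lelong number of $\chi$ at every $\zeta\in\mathbb K_\infty$ is at least $1/(4L\log(1/\sigma))$.

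By Lemma 7(b), $\mathbb K_\infty$ lies in a proper analytic subset of $\Omega$. Fix $\zeta\in\mathbb K_\infty$. On some ball around $\zeta$ there is then a bounded holomorphic function $g\not\equiv0$ that vanishes on $\mathbb K_\infty$.

Fix a degree $d$, and let $w=w_j$ with $j$ large. Taylor expansion of $g$ at $Q_w$, together with (4), gives

$$
g(R_w(P))=\pi_w\bigl(\Gamma(P,J_w)\bigr)+O_d\bigl(\rho^{2(d+1)|w|}\bigr),\qquad P\in\Omega,
$$

where $\pi_w$ is a polynomial of degree at most $d$. The left side vanishes on $\mathbb K_\infty$.

By Lemma 2(a), the continuous function $(\pi,J)\mapsto\sup_{P\in\mathbb K_\infty}|\pi(\Gamma(P,J))|$ is positive on the compact set $\{\deg\pi\le d,\ \|\pi\|=1\}\times\mathbb B$. Therefore $\|\pi_w\|=O_d(\rho^{2(d+1)|w|})$. By (17), the same bound holds for $|g|$ on $B(\zeta,\delta\sigma^{|w|})$. As $d$ is arbitrary, $g$ vanishes to infinite order at $\zeta$. This contradiction proves (20).

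*Step 2.* We claim that there is an integer $\ell_1$ with the following property. For every plurisubharmonic $\chi\le0$ on $\Omega$ with $\sup_{\Omega'}\chi\ge-1$, there is an open set of words of one length in $[L,\ell_1]$, of measure at least $1/\ell_1$, on which

$$
\sup_{R_w(\Omega')}\chi\ge\sup_{R_w(\Omega)}\chi-\tfrac12,\qquad \sup_{R_w(\Omega)}\chi\ge-\ell_1 .\tag{21}
$$

Otherwise, choose a counterexample $\chi_j$ for each $\ell_1=j$. By Lemma 7(a), a subsequence converges in $L^1_{\rm loc}$ to a plurisubharmonic $\chi\le0$ with $\chi\not\equiv-\infty$. Let $w^\circ$ satisfy (20) for $\chi$.

For $w$ near $w^\circ$, the matrix $M_{w^\circ}^{-1}M_w$ is near the identity. So, on a neighborhood of $w^\circ$,

$$
R_w(\Omega')\supset R_{w^\circ}(\Omega_1),\qquad R_w(\Omega)\subset R_{w^\circ}(\overline{\Omega}_{7/2}).
$$

The two limit inequalities of Lemma 7(a) now give (21) for $\chi_j$ on this whole neighborhood, for all large $j$ in the subsequence. The neighborhood has positive measure, which is a contradiction.

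*Step 3.* By Montel's theorem and the maximum principle, there is $\gamma>0$ such that, for holomorphic $g$,

$$
\|g\|_{\Omega'}\ge e^{-\gamma}\|g\|_\Omega\quad\Longrightarrow\quad |g|\ge\tfrac12\|g\|_\Omega\ \text{ on }\Omega'.\tag{22}
$$

Suppose that $g\not\equiv0$ and $\|g\|_{\Omega'}\ge e^{-\theta}\|g\|_\Omega$. Apply Step 2 to $\chi=\theta^{-1}\log(|g|/\|g\|_\Omega)$. On a set of words of measure at least $1/\ell_1$, the function $g\circ R_w$ satisfies the same inequality with $\theta/2$, and

$$
\|g\circ R_w\|_\Omega\ge e^{-\ell_1\theta}\|g\|_\Omega .
$$

We may assume $\|h\|_\Omega=1$ and $\|h\|_{\Omega'}>e^{-\ell}$. Start with $g=h$ and $\theta=\ell$, and repeat this step $r=\lceil\log_2(\ell/\gamma)\rceil$ times, reading $v$ from its end. The norm decreases in total by a factor of at most $e^{2\ell_1\ell}$, and (22) applies to the final function.

For large $\ell$, these steps use at most $r\ell_1\le\ell-L$ letters. The remaining letters map $P^\circ$ into $\Omega'$. Integrating block by block gives

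$$
\int_{|v|=\ell}|h(R_v(P^\circ))|^2\,dv\ge\tfrac14\,\ell_1^{-r}e^{-4\ell_1\ell}\ge c^{-2\ell},
$$

which proves the lemma. ∎

### B.4 Recovery from future words

**Lemma 5.** *There is an integer $L'\ge2$ such that, for all sufficiently large $\ell$ and every bounded holomorphic $h:\Omega\to\mathbb S$,*

$$
\|h\|_{\Omega'}\le c^\ell\Bigl(\int_{\ell+2\le|w|\le\ell+L'}|\langle h,w\rangle|^2\,dw\Bigr)^{1/2}+ce^{-\ell}\|h\|_\Omega .
$$

**Proof.** Fix a degree $d$. For an $\mathbb S$-valued polynomial $\pi$ of degree at most $d$ and $Q\in\mathbb B$, put

$$
\pi^{[Q]}(J)=(I+QJ)^{-1}\,\pi(\Gamma(J,Q))\,(I+JQ)^{-1}.
$$

By Lemma 2(b), if $\pi\ne0$ then $\langle\pi^{[Q]},w\rangle\ne0$ for some $w$, and hence on an open set of words. Compactness in $(\pi,Q)$ gives $L'$ and $c_d$ such that

$$
\|\pi\|^2\le c_d\int_{2\le|w|\le L'}|\langle\pi^{[Q]},w\rangle|^2\,dw .\tag{23}
$$

Let $|v|=\ell$, and let $h_d(\Delta)$ be the Taylor polynomial of degree $d$ of $h(J_v+\Delta)$. Set $\pi_v(X)=\Phi_vh_d(\Phi_v^\top X\Phi_v)\Phi_v^\top$. For large $\ell$,

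$$
\sup_{\mathbb B}\bigl\|h^v-\pi_v^{[Q_v]}\bigr\|\le c_d\,\rho^{2(d+1)\ell}\|h\|_\Omega .
$$

Also $h(J_v)=\Phi_v^{-1}\pi_v(0)\Phi_v^{-\top}$. Using (23) and $\langle h^v,w\rangle=\langle h,vw\rangle$, we obtain

$$
\|h(J_v)\|\le c_d\,c^\ell\left[\Bigl(\int_{2\le|w|\le L'}|\langle h,vw\rangle|^2\,dw\Bigr)^{1/2}+\rho^{2(d+1)\ell}\|h\|_\Omega\right].
$$

Here $c$ does not depend on $d$. Since $J_v=R_v^*(0)$, we can insert this bound into the dual form of Lemma 4, applied to each entry of $h$. The additional remainder is at most $c_d\,c^\ell\rho^{2(d+1)\ell}\|h\|_\Omega$, again with $c$ independent of $d$. Choose $d$ so that $c\rho^{2(d+1)}\le e^{-1}$. ∎

### B.5 The Taylor matrix

Use the entries on and above the diagonal as coordinates on $\mathbb S$. Let $\Theta_k$ be the matrix of coefficients of $P^\alpha J^\beta$, for $1\le|\alpha|,|\beta|\le k$, in

$$
\operatorname{tr}\bigl(J\,\Gamma(P,J)\bigr)=\sum_{j\ge1}(-1)^{j-1}\operatorname{tr}\bigl((PJ)^j\bigr).
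$$

**Lemma 6.** *There is $c_2=c_2(n)\ge1$ such that $\Theta_k$ has at least $\frac12\bigl[\binom{k+2n-1}{2n-1}-1\bigr]$ singular values that are at least $c_2^{-k}$.*

**Proof.** The matrix is block diagonal by degree. The rank of its $j$-th block is the dimension of the span $\mathcal L_j$ of the polynomials $P\mapsto\operatorname{tr}((PJ)^j)$, $J\in\mathbb S$. We claim that

$$
\dim\mathcal L_j\ge\binom{j+2n-2}{2n-2}.\tag{24}
$$

For $n=1$ this is clear. For $n=2$, take real unit vectors $x,y\in\mathbb R^3$ and put

$$
P=\begin{bmatrix}x_1+\mathrm ix_2&\mathrm ix_3\\ \mathrm ix_3&x_1-\mathrm ix_2\end{bmatrix},\qquad
J=\begin{bmatrix}y_1-\mathrm iy_2&-\mathrm iy_3\\ -\mathrm iy_3&y_1+\mathrm iy_2\end{bmatrix}.
$$

Then $\det(PJ)=1$ and $\operatorname{tr}(PJ)=2x^\top y=:2\cos\vartheta$. Hence $\operatorname{tr}((PJ)^j)=2\cos j\vartheta$. By the Funk–Hecke formula [20], this kernel multiplies the spherical harmonics of degree $l$ by

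$$
4\pi\int_0^\pi\cos(j\vartheta)\,\mathrm{Leg}_l(\cos\vartheta)\sin\vartheta\,d\vartheta,
$$

where $\mathrm{Leg}_l$ is the Legendre polynomial. For $l=j$ the integral is nonzero, because $\cos j\vartheta$ has degree exactly $j$ in $\cos\vartheta$. Now let $l<j$ have the parity of $j$. Then $\mathrm{Leg}_l(\cos\vartheta)$ is a positive combination of the functions $\cos r\vartheta$, with $r\le l$ of that parity. Each of them contributes

$$
\int_0^\pi\cos j\vartheta\,\cos r\vartheta\,\sin\vartheta\,d\vartheta=\frac1{1-(j+r)^2}+\frac1{1-(j-r)^2}<0 .
$$

All harmonics of degrees $j,j-2,\dots$ therefore occur. So $\mathcal L_j$ consists of all forms of degree $j$ when $n=2$.

For $n\ge2$, take $J=ZJ'Z^\top$, where $Z=[\xi_1\ \xi_2]\in\mathbb C^{n\times2}$ and $J'$ is symmetric. The case $n=2$, applied to $Z^\top PZ$, shows that $(\xi_1^\top P\xi_2)^j\in\mathcal L_j$. Every complex symmetric matrix $Y$ of rank at most two has the form $\xi_1\xi_2^\top+\xi_2\xi_1^\top$. Hence $(\operatorname{tr}PY)^j\in\mathcal L_j$ for all such $Y$.

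It follows that $\dim\mathcal L_j$ is at least the number of monomials of degree $j$ in $Y$ that are linearly independent on this set. Any generic choice of the $2n-1$ distinct entries in the first two rows extends to a symmetric matrix of rank two. The monomials in those entries are thus independent, which proves (24).

Summing (24) gives $r:=\operatorname{rank}\Theta_k\ge\binom{k+2n-1}{2n-1}-1$. The matrix $\Theta_k$ has integer entries and norm at most $c_2^k$. The product of its $r$ nonzero singular values is at least the modulus of a nonzero $r\times r$ minor, and so is at least one. If more than half of them were below $c_2^{-k}$, the product would be less than one. ∎

### B.6 Completion of the proof

Let $\ell$ and $\ell'$ be large, and let $k\ge1$. Apply Lemma 3 with $\ell''=\ell+L'$, and restrict to future words with $\ell+2\le|w|\le\ell+L'$.

Since $0\in\Omega'$, Cauchy's estimates bound each Taylor coefficient at $0$ of degree at most $k$ by $c^k\|h\|_{\Omega'}$. By the Hahn–Banach theorem, a functional bounded by a sum of two seminorms is a sum of two functionals, each bounded by one of them. Lemmas 4 and 5 therefore provide functions $a_\alpha(v)$ and $b_\beta(w)$ with

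$$
\|a_\alpha\|_{L^2}\le c^{k+\ell'},\qquad \|b_\beta\|_{L^2}\le c^{k+\ell},
$$

such that, for scalar and for $\mathbb S$-valued $h$ respectively,

$$
\Bigl|[P^\alpha]h-\int a_\alpha(v)\,h(R_v(P^\circ))\,dv\Bigr|\le c^ke^{-\ell'}\|h\|_\Omega,\tag{25}
$$

$$
\Bigl|[J^\beta]\operatorname{tr}(Jh(J))-\int b_\beta(w)\,\langle h,w\rangle\,dw\Bigr|\le c^ke^{-\ell}\|h\|_\Omega.\tag{26}
$$

Square brackets denote Taylor coefficients at $0$.

Put $h_\alpha(J)=[P^\alpha]\Gamma(P,J)$, so that $\|h_\alpha\|_\Omega\le c^k$. For $|\alpha|\ge1$, (18) gives $[P^\alpha]f_w=\langle h_\alpha,w\rangle$. Define

$$
\tilde\Theta_{\alpha\beta}=\iint a_\alpha(v)\,H(v,w)\,b_\beta(w)\,dv\,dw .
$$

This matrix has rank at most $m+1$, and it has at most $c^k$ entries. Apply (25) to $f_w$, (26) to $h_\alpha$, and then (19). This gives

$$
\|\tilde\Theta-\Theta_k\|\le c_1^k\bigl(e^{-\ell}+c^\ell e^{-\ell'}+c^{\ell+\ell'}\varepsilon\bigr),
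$$

with constants $c_1,c>1$ independent of $k,\ell,\ell'$ and the model.

First take $\ell'$ to be a fixed multiple of $\ell$, so that the second term is at most $e^{-\ell}$. Next take $\ell=\lfloor\log(1/\varepsilon)/c_3\rfloor$, with $c_3$ so large that the third term is at most $e^{-\ell}$. Finally take $k=\lfloor\ell/c_4\rfloor$, with $c_4$ so large that $3c_1^ke^{-\ell}<c_2^{-k}$. All these choices are admissible for small $\varepsilon$. Then $\|\tilde\Theta-\Theta_k\|<c_2^{-k}$, and Lemma 6 yields

$$
m+1\ge\frac12\left[\binom{k+2n-1}{2n-1}-1\right].
$$

Since $k\ge c^{-1}\log(1/\varepsilon)$, Theorem 3 follows. ∎

**Lemma 7 (Plurisubharmonic functions).** *Let $\Omega$ be a connected open subset of a finite-dimensional complex vector space.*

*(a) A sequence of plurisubharmonic functions $\chi_j\le0$ either tends to $-\infty$ locally uniformly, or has a subsequence converging in $L^1_{\rm loc}$ to a plurisubharmonic $\chi\not\equiv-\infty$. Along that subsequence, for compact $Z\subset\Omega$ and open $O\subset\Omega$,*

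$$
\limsup_j\sup_Z\chi_j\le\sup_Z\chi,\qquad \liminf_j\sup_O\chi_j\ge\sup_O\chi .
$$

*(b) Let $\chi\not\equiv-\infty$ be plurisubharmonic, with Lelong numbers $\nu(\zeta)=\lim_{r\to0}(\sup_{B(\zeta,r)}\chi)/\log r$. For every $\nu_0>0$, the set $\{\nu\ge\nu_0\}$ is a proper analytic subset of $\Omega$.*

**Proof.** Part (a) is the compactness theorem together with Hartogs' lemma; see [17, Secs. 3.2 and 4.1]. Its last inequality follows from $L^1_{\rm loc}$ convergence, since the supremum of $\chi$ on an open set equals its essential supremum. Part (b) is Siu's theorem [16]; see also [18, Ch. III]. The set is proper because $\chi=-\infty$ on it. ∎

## Appendix C. Proof of Theorem 1(ii)

The rational function $f_{a_0a_0}$ is not constant, since its derivative at $0$ is $N_{a_0a_0}\ne0$. By Lemma 2(a), it takes values a distance $4\theta>0$ apart at two points $\zeta_1,\zeta_2\in\mathbb K_\infty$.

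By (8) and continuity, there are a length $\ell'$, nonempty open sets $\mathcal V_1,\mathcal V_2$ of words of that length, and a neighborhood $\mathcal W$ of $a_0a_0$, such that

$$
|f_w(R_v(P^\circ))-f_{a_0a_0}(\zeta_j)|\le\theta
$$

for $j=1,2$ and all $v\in\mathcal V_j$, $w\in\mathcal W$ and $P^\circ\in\mathbb B$.

Apply Lemma 3 to a static model, with this $\ell'$ and $\ell''=2$. The kernel $H$ does not depend on $v$. For each $w\in\mathcal W$, it therefore differs from $f_w(R_v(P^\circ))$ by at least $\theta$ throughout $\mathcal V_1$ or throughout $\mathcal V_2$. The left side of (19) is thus bounded below by a positive constant independent of the model. Hence so is $\varepsilon$. ∎

## Appendix D. Proof of Proposition 1

By Burnside's theorem, irreducibility for the two values $a,b$ is equivalent to the nonvanishing of at least one of a family of minors. These minors are rational in the system matrices. It therefore suffices to find one irreducible pair with free $\Phi_a,\Phi_b$ and given common $Q\succ0$ and $J\succeq0$, $J\ne0$. The affine family contains such a pair: take $C$ constant, and choose $a,b$ at which some $\psi_i$ differs.

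After conjugation by $\mathsf L(J)$, the group generated by $M_a,M_b$ contains

$$
g=\mathsf L(J)\mathsf U(Q)\mathsf D(\Phi_a)\qquad\text{and}\qquad\mathsf D(\Lambda),\quad \Lambda=\Phi_a^{-1}\Phi_b .
$$

Choose $\Lambda=T\operatorname{diag}(2,3,5,\dots)T^{-1}$, with distinct primes on the diagonal. The powers of $\mathsf D(\Lambda)$ are Zariski dense in a maximal torus, whose Lie algebra we call $\mathfrak t$. The Lie algebra $\mathfrak g$ of the Zariski closure of the group is thus the sum of $\mathfrak t$ and some of its one-dimensional root spaces [19]. It also contains $\operatorname{Ad}(g)\mathfrak t$. We show that $\operatorname{Ad}(g)\mathfrak t$ can have a nonzero component in every root space.

For an element of $\mathfrak{sp}(2n,\mathbb C)$ with blocks $Z_{ij}$, the root components are the off-diagonal entries of $T^{-1}Z_{11}T$ and the entries of $T^{-1}Z_{12}T^{-\top}$ and $T^\top Z_{21}T$. Conjugating $\operatorname{diag}(X,-X^\top)$ by $\mathsf L(J)\mathsf U(Q)$ gives, with $Y=XQ+QX^\top$,

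$$
Z_{11}=X+YJ,\qquad Z_{12}=-Y,\qquad Z_{21}=JX+X^\top J+JYJ .
$$

For $X=I$, the symmetric matrices $Z_{12}$ and $Z_{21}$ are nonzero. For $n\ge2$ and $X=WQ^{-1}$, with $W\ne0$ skew-symmetric, the block $Z_{11}=X$ is not a scalar matrix. Hence, for generic real $T$, every root component is a nonzero linear functional of $X$. Fix such a $T$.

The matrices $X=\Phi_aT\Delta T^{-1}\Phi_a^{-1}$, with $\Delta$ diagonal and $\Phi_a$ invertible, span all $n\times n$ matrices. For generic $\Phi_a$, no root component therefore vanishes identically on $\operatorname{Ad}(g)\mathfrak t$. It follows that $\mathfrak g=\mathfrak{sp}(2n,\mathbb C)$, so the group is Zariski dense. The adjoint representation of this simple Lie algebra is irreducible, which gives A.3. ∎
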